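# An Exact Boundary for the Non-identifiability of Fitness and Phylogeny

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolutionary data reflects both a fitness landscape and a phylogeny. Weinstein, Amin, Frazer and Marks argued that the two cannot be disentangled, by showing that an Ornstein-Uhlenbeck tree model with a minimum branch length is approximately a latent variable model on the hyperbolic plane. We strengthen this result in two ways. First, in infinite-dimensional hyperbolic space we make the representation exact and remove the minimum branch length. Second, we determine exactly when fitness is identifiable, both for the priors covered by their theorem and for every Λ-coalescent: it is identifiable if and only if the phylogeny has infinite diameter almost surely. In that case the tree need not be observed. For every Λ-coalescent that stays infinite, the midpoint of the smallest and largest observations converges to the fitness optimum, although the sample mean does not.

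## 1 Introduction

Fitness estimation methods infer the stationary distribution $p^\infty$ of an evolutionary process from present-day organisms. These organisms share ancestors, so an infinite dataset reveals a different distribution $p_0$. Does $p_0$ determine $p^\infty$?

Weinstein et al. [20] study this question for the Ornstein-Uhlenbeck tree (OUT) model. Their Thm. 3.3 assumes an exchangeable prior over phylogenies whose branches are all longer than some $\eta>0$. For each $\epsilon>0$, it gives a Gaussian process latent variable model (GPLVM) on the hyperbolic plane whose log distances are within Wasserstein distance $\epsilon$ of those of the tree. If this distance is zero, the two models generate the same data. The authors conclude that fitness is non-identifiable.

Three questions remain. The theorem does not show that distance zero can be attained. Its hypothesis excludes the standard coalescent priors, including the Kingman coalescent used in the simulations of [20]. And a latent variable representation does not decide whether some functional of $p_0$ recovers $p^\infty$.

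We address all three. Thm. 3.1 gives an exact representation. Thm. 4.2, our main result, gives a necessary and sufficient condition for identifiability. The difficult case is a coalescent of infinite height. Its deep lineages carry unlimited information about fitness, but the data does not say which observations belong to them. We show that this information can be read from the extremes of the sample.

## 2 Models of Fitness and Phylogeny

**Fitness** As in [20], genotypes are real numbers and log fitness is quadratic, so that $p^\infty=\text{Normal}(\mu,\sigma^2)$. The landscape is specified by its optimum $\mu$ and width $\sigma$.

**Phylogeny** A phylogeny $\mathbf H$ is a rooted tree with branch lengths, together with a map from the observation indices $\mathbb N$ onto its leaves. The root may lie infinitely far in the past, and a leaf may be observed repeatedly. Let $t_{ij}<\infty$ be the path length between observations $i$ and $j$. The *diameter* is $\sup_{i,j}t_{ij}$. Under the OUT model ([20], Prop. 2.3),

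$$X_{1:\infty}\mid \mathbf H\sim\text{MultivariateNormal}(\mu,\Sigma),\qquad \Sigma_{ij}=\sigma^2e^{-t_{ij}/2}.\tag{1}$$

All priors $p(\mathbf H)$ in this paper are exchangeable: the law of $(t_{ij})$ is invariant under permutations of the indices. By de Finetti's theorem, the $X_i$ are then i.i.d. given a random measure $p_0$, the limit of their empirical distribution.

**Definition 2.1** (Classes of priors)**.** *A prior is* $\eta$-separated *if a.s. every node has degree at most three and every branch has length at least $\eta$. It is* ultrametric *if all leaves are contemporaneous, so that $t_{ij}=2\tau_{ij}$ with $\tau_{ij}$ the time back to the most recent common ancestor. It is* dust-free *if $\inf_{j\ne1}t_{1j}=0$ a.s.*

The priors in Thm. 3.3 of [20] are $\eta$-separated.

**Coalescents** Let $\Lambda$ be a finite measure on $[0,1]$ with total mass $|\Lambda|>0$. In the $\Lambda$-coalescent [16, 17], when there are $n$ ancestral lineages, each set of $k\ge2$ of them merges at rate $\int u^{k-2}(1-u)^{n-k}\Lambda(du)$. This defines an ultrametric prior. The Kingman coalescent has $\Lambda=\delta_0$. The Bolthausen-Sznitman coalescent, a standard genealogy for rapidly adapting populations [14], has $\Lambda$ uniform. Both are dust-free. Put

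$$g(z)=e^{-z}-1+z,\qquad \psi(q)=\int_{[0,1]}g(uq)\,u^{-2}\Lambda(du),$$

where the integrand is $q^2/2$ at $u=0$. Consider the condition

$$\Lambda(\{1\})=0\quad\text{and}\quad\int_1^\infty\frac{dq}{\psi(q)}=\infty.\tag{2}$$

If Eqn. 2 holds, the coalescent *stays infinite*: a.s. it has infinitely many lineages at all times. Otherwise it a.s. reaches a single lineage in finite time. This is due to Pitman, Schweinsberg, and Bertoin and Le Gall (see [3], Sec. 2.2). So the diameter is a.s. infinite under Eqn. 2, and a.s. finite otherwise.

## 3 Exact Latent Variable Representation

On $\mathbb R\times\ell^2$ let $\langle z,w\rangle_L=z_0w_0-\langle z',w'\rangle$. Hyperbolic space is $\mathbb H^\infty=\{z:\langle z,z\rangle_L=1,\ z_0>0\}$, with distance given by $\cosh d(z,w)=\langle z,w\rangle_L$. Replacing $\ell^2$ by $\mathbb R^m$ gives $\mathbb H^m$. A GPLVM draws a measure $G$ and a function $\zeta$ independently, and sets

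$$G\sim\mathcal G,\quad \zeta\sim\text{GaussianProcess}(\mu,k),\quad Z_i\overset{iid}{\sim}G,\quad X_i=\zeta(Z_i).\tag{3}$$

The kernel used in [20] is $k_\lambda=\sigma^2\exp(-d/(2\lambda))$, which is positive definite in every dimension [8]. The error there is the Wasserstein distance $\mathcal W_1$, in the supremum norm, between the arrays $\log(t_{ij}/2)$ and $\log(d(Z_i,Z_j)/(2\lambda))$.

**Theorem 3.1** (The OUT is exactly a GPLVM)**.** *In each of the following cases there is a GPLVM on $\mathbb H^\infty$ whose covariance array and data $X_{1:\infty}$ have exactly the same law as under the OUT.*

*(a) The prior is $\eta$-separated, and $k=k_\lambda$ with $\lambda=(\log2)/\eta$.*

*(b) The prior is ultrametric and dust-free, and $k=k_\lambda$ with any $\lambda>0$.*

*(c) The prior is dust-free, and $k=\sigma^2/\cosh d$.*

*In (a) and (b), $\mathcal W_1=0$. If an ultrametric prior has more than $m+1$ distinct leaves with positive probability, then $\mathcal W_1=0$ is impossible on $\mathbb H^m$, for every $\lambda$.*

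Part (a) keeps the hypothesis and kernel of [20] and attains zero error at a fixed scale $\lambda$, whereas the construction in [20] needs $\lambda\to\infty$ as $\epsilon\to0$. The last statement shows that this requires leaving the plane. The dust-free assumption is necessary for these representations, since an i.i.d. sequence in a separable metric space a.s. returns arbitrarily close to its first point.

## 4 Identifiability

**Definition 4.1** (Identifiability)**.** *Fitness is identifiable under a prior $p(\mathbf H)$ if there is a measurable map $T$ such that, for every $(\mu,\sigma)$, we have $T(p_0)=(\mu,\sigma)$ a.s.*

N.b. $T$ sees a single realization of $p_0$, and does not see $\mathbf H$.

**Theorem 4.2** (Exact criterion)**.** *Assume the prior is $\eta$-separated or is a $\Lambda$-coalescent. Then fitness is identifiable if and only if the diameter is a.s. infinite. More precisely:*

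*(a) If the diameter is finite with positive probability, no function of $(\mathbf H,X_{1:\infty})$ equals $\mu$ a.s. for every $\mu$, even when $\sigma$ is known.*

*(b) If the prior is $\eta$-separated with a.s. infinite diameter, the mean and variance of the distinct values among $X_1,\dots,X_N$ converge in probability to $\mu$ and $\sigma^2$.*

*(c) If the prior is a $\Lambda$-coalescent satisfying Eqn. 2, then*

$$\frac{\max_{i\le N}X_i+\min_{i\le N}X_i}{2}\to\mu\ \text{ in }L^2,\qquad \frac{\max_{i\le N}X_i-\min_{i\le N}X_i}{2m_N}\to\sigma\ \text{ in probability},\tag{4}$$

*where $m_N$ is the median of $\max_{i\le N}X_i$ when $(\mu,\sigma)=(0,1)$.*

No regularity of $\Lambda$ is assumed, and the estimator of $\mu$ does not depend on $\Lambda$. In contrast, the variance of the sample mean tends to $\sigma^2\mathbb E e^{-\tau_{12}}=\sigma^2|\Lambda|/(1+|\Lambda|)>0$.

Fitness is therefore non-identifiable under the Kingman coalescent and identifiable under the Bolthausen-Sznitman coalescent, even though both models are exactly GPLVMs. Under the hypothesis of [20], fitness is non-identifiable only when the tree has finitely many leaves with positive probability.

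The next result shows that convergence can be slow, and that some restriction on the prior is needed.

**Proposition 4.3** (Limits of identifiability)**.**

*(a) Under an ultrametric prior, every estimator based on $(\mathbf H,X_{1:N})$ satisfies $\sup_\mu\mathbb E(\hat\mu-\mu)^2\ge\sigma^2\,\mathbb E\exp(-\max_{i,j\le N}\tau_{ij})$.*

*(b) For every ultrametric prior $P$ and every $\sigma'>\sigma$, there is an ultrametric prior $P'$ with the following property. For all $\mu'$, the law of $X_{1:\infty}$ under $(P',\mu',\sigma')$ is exactly its law under $(P,\mu,\sigma)$ averaged over $\mu\sim\text{Normal}(\mu',\sigma'^2-\sigma^2)$. In particular, no single $T$ works for both priors.*

*(c) There is an ultrametric prior with a.s. infinite diameter under which $\mu$ can be recovered from $(\mathbf H,X_{1:\infty})$ but not from $p_0$.*

For the Bolthausen-Sznitman coalescent, $\max_{i,j\le N}\tau_{ij}-\log\log N$ converges in distribution [10]. So (a) bounds the mean squared error below by a constant times $\sigma^2/\log N$.

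## 5 Related Work

**Estimation on trees** Ho and Ané [11] proved that $\mu$ cannot be estimated consistently on ultrametric trees of bounded height. Thm. 4.2(a) and Prop. 4.3(a) rest on their observation, and we include the short proofs for completeness. Prop. 4.3(b) uses a branch length transformation of a kind familiar in comparative methods. Ané, Ho and Roch [1] characterized consistency of the maximum likelihood estimator when the tree is *known*; for nested ultrametric trees, unbounded height suffices. Prop. 4.3(c) shows that this criterion can fail when the tree is hidden, so Thm. 4.2(c) does not follow from it. Bartoszek and Sagitov [2] studied the sample mean on an unobserved Yule tree. There, unlike here, the correlation between typical leaves vanishes as $N$ grows. We are not aware of an earlier consistent tree-free estimator of the optimum for a $\Lambda$-coalescent.

**Embeddings** The construction in [20] uses Sarkar's planar embedding [18]. We start from the embedding of Burger, Iozzi and Monod [5], extended to real trees in [7]. It supplies the geometry for Thm. 3.1(c), and for Thm. 3.1(a) we correct it to an isometry on the leaves. Gufler [12] gives a general sampling representation of exchangeable ultrametrics.

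**Extremes** Birkner and Blath observed that staying infinite forces a population with Brownian mutation to have unbounded support (see [13], Sec. 1.3). We need to control the sample maximum to within $o(1)$. Our proof uses Fleming-Viot duality [4], and a martingale comparison with a branching equation in the spirit of Berestycki, Berestycki and Limic [3]. The central step is a gradient bound (Lemma B.2), proved with the auxiliary function method of Friedman and McLeod [9]. The final variance bound uses Chatterjee's variance formula [6] and Talagrand's hypercontractive method [19].

## 6 Discussion

A phylogeny can permanently distort the data distribution without destroying the information needed to recover fitness. For the priors studied here, that information is lost exactly when all observations have a common ancestor at a finite time. When nothing is known about the prior, Prop. 4.3(b) confirms the conclusion of [20] through an exact identity.

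Like Thm. 3.3 of [20], our results concern quadratic log fitness and continuous genotypes. Our estimator of $\sigma$ for coalescents requires knowing $\Lambda$. We have not determined optimal rates, or a criterion for arbitrary exchangeable priors.

## A Evolutionary dynamics models

We collect some elementary properties of the models. Write $X_i=\mu+\sigma Y_i$.

**Separated priors** A non-backtracking random walk started at a leaf ends at a given leaf $k$ branches away with probability at least $2^{1-k}$. Summing over the other distinct leaves $j$ gives

$$\sum_{j\ne i}2^{-t_{ij}/\eta}\le\tfrac12.\tag{5}$$

So at most $1+2^{R/\eta}$ leaves lie within distance $R$ of any leaf. In particular, the diameter is infinite exactly when there are infinitely many leaves.

These priors are dust-free. Indeed, for $j\ge2$ consider the indicator that $t_{1j}\le R$ and the leaf of $j$ is observed only once. These indicators have equal means and a bounded sum, so they vanish a.s. As $R$ is arbitrary, every leaf is observed repeatedly.

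**Ultrametric priors** Measure time $s$ backward from the present. Given $\mathbf H$, take Brownian motions $\omega_i$ whose increments are independent along distinct lineages and shared along merged ones. Define

$$Y_i(h)=\int_0^he^{-s/2}\,d\omega_i(s),\qquad Y_i=Y_i(\infty),\qquad W_i(h)=Y_i-Y_i(h).\tag{6}$$

Then $\mathrm{Cov}(Y_i,Y_j\mid\mathbf H)=e^{-\tau_{ij}}$, as Eqn. 1 requires. Call the classes of the relation $\tau_{ij}\le h$ the *blocks at time $h$*. Given $\mathbf H$, the variables $W_i(h)$ are $\text{Normal}(0,e^{-h})$, constant on each block, and independent of all the paths up to time $h$.

**Poisson construction** Suppose $\Lambda(\{0\})=0$, and take Poisson points $(s,u)$ with intensity $ds\,u^{-2}\Lambda(du)$. At each point, mark every lineage independently with probability $u$ and merge the marked lineages. This generates the $\Lambda$-coalescent [16].

## B Proofs

### B.1 Proof of Theorem 3.1

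*Proof.* Outline: We embed a fixed tree, choose the embeddings exchangeably, and then prove the dimension bound.

We use the following result ([5]; [7], Thm. 13.1.1). For every separable real tree with metric $t$ and every $\lambda>0$, there is a map into $\mathbb H^\infty$ under which $\cosh d=e^{\lambda t}$.

*Case (c).* Apply this result with $\lambda=1/2$, so that $k=\sigma^2e^{-t/2}$. The kernel is positive definite because

$$\frac1{\langle z,w\rangle_L}=\frac{1}{z_0w_0}\sum_{n\ge0}\Big\langle \frac{z'}{z_0},\frac{w'}{w_0}\Big\rangle^n.$$

*Case (a).* Index the distinct leaves by $i$, and move each a distance $\eta$ up its terminal branch. The cited result gives $b_i\in\mathbb H^\infty$ with

$$\langle b_i,b_j\rangle_L=e^{\lambda(t_{ij}-2\eta)}=\tfrac14e^{\lambda t_{ij}}\qquad(i\ne j).$$

Set $\Gamma_{ii}=1$ and $\Gamma_{ij}=-\frac12e^{-\lambda t_{ij}}$ for $i\neq j$. By Eqn. 5, $\Gamma$ is diagonally dominant, so it is the Gram matrix of some vectors $y_i\in\ell^2$. Append these as new spatial coordinates, setting $z_i=(\sqrt2\,b_i,y_i)$. Then

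$$\langle z_i,z_i\rangle_L=2-1=1,\qquad \langle z_i,z_j\rangle_L=\tfrac12e^{\lambda t_{ij}}+\tfrac12e^{-\lambda t_{ij}}.$$

Hence $d(z_i,z_j)=\lambda t_{ij}$.

*Case (b).* The array $U_{ij}=2(\cosh\lambda t_{ij}-1)$ is an ultrametric on the distinct leaves. For finitely supported $c\ne0$ with $\sum_i c_i=0$,

$$\sum_{i,j}c_ic_jU_{ij}=-\int_0^\infty\sum_{b}\Big(\sum_{i\in b}c_i\Big)^2ds<0,\tag{7}$$

where $b$ runs over the classes of the relation $U_{ij}\le s$. So $(U_{1i}+U_{1j}-U_{ij})/2$ is the Gram matrix of vectors $y_i\in\ell^2$, and $\|y_i-y_j\|^2=U_{ij}$. The points $z_i=(1+\frac12\|y_i\|^2,\frac12\|y_i\|^2,y_i)$ satisfy $\langle z_i,z_j\rangle_L=1+\frac12U_{ij}=\cosh\lambda t_{ij}$.

*Exchangeability.* In each case the embedded distance is $d_{ij}=\theta(t_{ij})$ for a fixed continuous $\theta$ with $\theta(0)=0$. Relabel the observations by $\mathbb Z$. Embed the indices $j\le0$ as a measurable function of their own distances: put $Z_0=(1,0)$, and obtain the spatial coordinates from the successive Cholesky factorization of $\cosh d_{0j}\cosh d_{0l}-\cosh d_{jl}$.

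The prior is dust-free and exchangeable, so $\inf_{j\le0}t_{ij}=0$ a.s. for each $i\ge1$. Let $j_n$ be the largest $j\le0$ with $t_{ij}<1/n$, and set $Z_i=\lim_nZ_{j_n}$. The limit exists by completeness, and $d(Z_i,Z_{i'})=d_{ii'}$.

Permuting the positive indices permutes the $Z_i$, so $(Z_i)_{i\ge1}$ is exchangeable. De Finetti's theorem on the Polish space $\mathbb H^\infty$ provides $\mathcal G$. Since $k(Z_i,Z_j)=\sigma^2e^{-t_{ij}/2}$, Eqns. 1 and 3 give the same law.

*Dimension.* If $\mathcal W_1=0$, the two distance arrays have the same law. Suppose $n$ distinct leaves of an ultrametric tree embed in $\mathbb H^m$ with $d=\lambda t$. By Eqn. 7, the vectors $\sum_i c_iz_i$ with $\sum_i c_i=0$ form a subspace of dimension $n-1$ on which $\langle\cdot,\cdot\rangle_L$ is negative definite. This forces $n-1\le m$. □

### B.2 Concentration of the maximum over a finite time

We first prove the main estimate behind Thm. 4.2(c). Assume Eqn. 2, which implies $\Lambda(\{0\})=0$. Fix $h>0$ and let $M_N(h)=\max_{i\le N}Y_i(h)$.

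Outline: We bound both tails of $M_N(h)$ using the solution of a reaction-diffusion equation. We then show that this solution becomes arbitrarily steep as $N\to\infty$.

Let $\tilde\Lambda$ be the restriction of $\Lambda$ to $[\kappa',1-\kappa]$, where $\kappa,\kappa'\in(0,\frac12)$. Write $\tilde\psi\le\psi$ and $\tilde M_N(h)$ for the corresponding objects. The function

$$\phi(q):=\frac{\tilde\psi(q)}q=\int\frac{\tilde\Lambda(du)}{u}\int_0^1(1-e^{-uqr})\,dr$$

is smooth, nondecreasing and concave, with $\phi(0)=0$. In particular $0\le q\phi'\le\phi$.

Let $\chi(x)=1/(1+e^{\tan(\pi x/2)})$ on $(-1,1)$, extended by $1$ on the left and $0$ on the right. It is smooth and satisfies $-\chi'\ge\chi(1-\chi)$. For $L>0$, let $v$ be the bounded solution on $[0,h]\times\mathbb R$ of

$$v_s=\tfrac12e^{-s}v_{xx}-\tilde\psi(v),\qquad v(0,x)=N\chi(Lx).\tag{8}$$

By standard parabolic theory, $v$ is smooth with bounded derivatives, takes values in $[0,N]$, and is nonincreasing in $x$. It lies between $e^{-\phi(N)s}\bar v$ and $\bar v$, where $\bar v$ solves Eqn. 8 without the term $\tilde\psi$. So $v(h,\cdot)$ is positive and tends to $0$ at $+\infty$.

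**Lemma B.1.** *Let $C=2e^{|\Lambda|h/\kappa}$. For all $x$ and all $\delta\ge1/L$,*

$$\mathbb P(\tilde M_N(h)\ge x+\delta)\le C\,v(h,x),\qquad \mathbb P(\tilde M_N(h)\le x-\delta)\le C/v(h,x).$$

*Proof.* The Poisson construction for $\tilde\Lambda$ has finitely many points with $s\in[0,h]$. Define random probability measures $\rho_s$ as $s$ decreases from $h$ to $0$, starting at $\rho_h=\delta_0$. Between Poisson points, convolve with a centered Gaussian whose variance accrues at rate $e^{-s}$. At a point $(s,u)$, draw $y\sim\rho$ and replace $\rho$ by $(1-u)\rho+u\delta_y$.

An i.i.d. sample taken after a convolution is an i.i.d. sample taken before it, plus independent noise. An i.i.d. sample taken after a jump is obtained by marking each member with probability $u$, giving the marked members one common draw from $\rho$, and giving the others independent draws. By induction over the Poisson points, $N$ conditionally independent draws from $\rho_0$ have the law of $(Y_i(h))_{i\le N}$ under $\tilde\Lambda$.

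Put $S_s=\int v(s,x-y)\rho_s(dy)$. Then $S_h=v(h,x)$, and

$$N\rho_0([x+\delta,\infty))\le S_0\le N\rho_0((x-\delta,\infty)).$$

Therefore

$$\begin{aligned}\mathbb P(\tilde M_N(h)\ge x+\delta)&\le\mathbb E\min(1,S_0)\le2\,\mathbb E(1-e^{-S_0}),\\ \mathbb P(\tilde M_N(h)\le x-\delta)&\le\mathbb Ee^{-S_0}\le2\,\mathbb E(2+S_0)^{-1}.\end{aligned}\tag{9}$$

Abbreviate $v=v(s,x-y)$, $S=S_s$ and $z=u(v-S)$. By Eqn. 8, as $s$ decreases, $S$ grows between jumps at rate $\int\tilde\psi(v)\,d\rho_s$. Its jumps have size $z$, and $\int z\,d\rho_s=0$. So for smooth $F$,

$$-\frac d{ds}\mathbb EF(S_s)=\mathbb E\iint\Big[F'(S)g(uv)+F(S+z)-F(S)-F'(S)z\Big]\rho_s(dy)\frac{\tilde\Lambda(du)}{u^2}.\tag{10}$$

For $F(S)=1-e^{-S}$, the bracket equals $e^{-S}[g(uv)-g(z)]$. Since $g$ is convex and $g'(uv)\le uv$, this is at most $e^{-S}u^2Sv$. The double integral is then at most $|\Lambda|S^2e^{-S}\le|\Lambda|F(S)$.

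For $F(S)=1/(2+S)$, the bracket equals

$$\frac1{(2+S)^2}\Big[\frac{z^2}{2+S+z}-g(uv)\Big].$$

If $z\ge0$ this is nonpositive, because $z^2/(2+z)\le g(z)\le g(uv)$; the first inequality is equivalent to $\tanh(z/2)\le z/2$. If $z<0$, then $|z|\le uS$ and $2+S+z\ge\kappa(2+S)$, so the bracket is at most $u^2F(S)/\kappa$.

In both cases Grönwall's inequality gives $\mathbb EF(S_0)\le e^{|\Lambda|h/\kappa}F(v(h,x))$. Substituting into Eqn. 9 proves the lemma. □

**Lemma B.2** (Steepness)**.** *For all $A,B>0$ there is an $N_0$, independent of $\kappa$ and $\kappa'$, such that for every $N\ge N_0$ and all sufficiently large $L$,*

$$-v_x(h,x)\ge A\,v(h,x)\qquad\text{whenever }v(h,x)\le B.$$

*Proof.* We construct a lower barrier for $w=-v_x$ as a function of $s$ and $v$. Define

$$K=2e^{h/2},\qquad a(q)=\sqrt{\phi(q)+A^2},\qquad J(q)=2K\int_0^qa(q')\,dq'.$$

Since $a$ is positive, nondecreasing and concave, $Kqa\le J\le2Kqa$. Also $J'=2Ka$ and $J''=K\phi'/a$. Hence, for $s\in[0,h]$,

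$$\tfrac12e^{-s}JJ''\ge q\phi',\qquad JJ'\le4K^2qa^2,\qquad \tilde\psi J'-\tilde\psi'J=\phi\,(qJ'-J)-q\phi'J\ge-q\phi'J.\tag{11}$$

Let $V(s)>0$ solve

$$V'=-rV,\qquad V(0)=N,\qquad r=(3+4K^2)\big(\psi(V)/V+A^2\big).$$

This equation uses $\psi$, so $V$ does not depend on the truncation. It satisfies

$$\int_{V(h)}^N\frac{dq}{\psi(q)+A^2q}=(3+4K^2)h.$$

For $q\ge1$ we have $\psi(q)\ge\psi(1)q$, so the denominator is at most a constant times $\psi(q)$. By Eqn. 2, $V(h)\to\infty$ as $N\to\infty$. Choose $N_0$ so that $V(h)\ge2B$ for $N\ge N_0$.

The barrier is $I(s,q)=J(q)(1-z)$, where now $z=q/V(s)$. We claim that

$$\mathcal R:=-I_s+\tilde\psi I_q-\tilde\psi'I+\tfrac12e^{-s}I^2I_{qq}\ge0\qquad\text{for }0\le q\le V(s).\tag{12}$$

At $q=0$ we have $\mathcal R=0$. For $q>0$, substitute

$$I_s=-Jzr,\qquad I_q=J'(1-z)-J/V,\qquad I_{qq}=J''(1-z)-2J'/V.$$

Eqn. 11 then gives

$$\begin{aligned}\mathcal R/J&\ge zr-(1-z)q\phi'-z\phi+(1-z)^3q\phi'-4K^2za^2\\&\ge z\,\big[r-2q\phi'-\phi-4K^2a^2\big]\\&\ge z\,\big[r-(3+4K^2)a^2\big]\ \ge\ 0.\end{aligned}$$

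Here we used, in order, $(1-z)-(1-z)^3\le2z$, then $q\phi'\le\phi\le a^2$, and finally $\phi(q)\le\psi(V)/V$. This proves Eqn. 12.

Now set $Q=w-I(s,v)$ and $\mathcal L=\partial_s-\frac12e^{-s}\partial_{xx}$. From Eqn. 8,

$$\mathcal Lw=-\tilde\psi'(v)w,\qquad \mathcal L[I(s,v)]=I_s-\tilde\psi I_q-\tfrac12e^{-s}I_{qq}w^2.$$

Subtracting,

$$\mathcal LQ=cQ+\mathcal R,\qquad c=-\tilde\psi'(v)+\tfrac12e^{-s}I_{qq}\,(w+I).$$

Both $c$ and $Q$ are bounded. If $L\ge2Ka(N)$, then at $s=0$ we have $w\ge Lv(1-v/N)\ge I$, so $Q\ge0$. Wherever $Q<0$ we have $I>w\ge0$, so $v<V$ and Eqn. 12 gives $\mathcal LQ\ge cQ$.

Take $c_0\ge\sup c$ and $\epsilon>0$, and consider $e^{-c_0s}Q+\epsilon(x^2+2s)$. If this function were negative somewhere, it would attain a negative minimum at a point with $s>0$ and $Q<0$. At a minimum, its image under $\mathcal L$ is at most $0$. But that image is at least $(c-c_0)e^{-c_0s}Q+\epsilon(2-e^{-s})>0$, a contradiction. Letting $\epsilon\to0$ gives $Q\ge0$.

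At $s=h$, when $v\le B\le V(h)/2$, we conclude that $w\ge J(v)/2\ge Av$. □

**Proposition B.3.** *Let $m_N(h)$ be the median of $M_N(h)$. Then $M_N(h)-m_N(h)\to0$ in probability.*

*Proof.* Fix $\delta>0$ and $\epsilon\in(0,\frac16)$. Since $\Lambda(\{1\})=0$, we can choose $\kappa$ with $h\int_{(1-\kappa,1]}u^{-2}\Lambda(du)\le\epsilon$. With $C$ from Lemma B.1, set $B=2C/\epsilon$ and $A=2\delta^{-1}\log B$.

For $N\ge N_0$, choose $\kappa'$ with $hN^2\Lambda((0,\kappa'))\le\epsilon$, and take $L\ge1/\delta$ large enough for Lemma B.2. A Poisson point marks two or more of at most $N$ lineages with probability at most $N^2u^2$. So the $\Lambda$- and $\tilde\Lambda$-coalescents on $N$ leaves can be coupled to agree on $[0,h]$ with probability at least $1-2\epsilon$.

There is an $x_0$ with $v(h,x_0)=B$. Otherwise $0<v(h,\cdot)<B$ everywhere, while Lemma B.2 forces exponential growth as $x\to-\infty$. The same lemma gives $v(h,x_0+\delta)\le Be^{-A\delta}=1/B$. Applying Lemma B.1 at $x_0+\delta$ and at $x_0$,

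$$\mathbb P(|M_N(h)-x_0|\ge2\delta)\le2\epsilon+2C/B=3\epsilon<\tfrac12.$$

So $|m_N(h)-x_0|\le2\delta$, and $\mathbb P(|M_N(h)-m_N(h)|\ge4\delta)\le3\epsilon$ for all $N\ge N_0$. □

### B.3 Proof of Theorem 4.2

*Proof of (c).* Outline: We show that the largest observation has an extreme ancestor at every fixed time. So no particular lineage is likely to produce it, and this forces its variance given the tree to vanish.

Let $M_N=\max_{i\le N}Y_i$, attained at the a.s. unique index $i^*$. Fix $h>0$.

*Step 1: the ancestor is extreme.* Following the index that attains $M_N(h)$ for one more unit of time gives

$$M_N(h+1)\ge M_N(h)+\xi,\qquad \xi\sim\text{Normal}(0,e^{-h}-e^{-h-1}).$$

So for every $R$, the difference $M_N(h+1)-M_N(h)$ exceeds $R$ with probability bounded away from zero, uniformly in $N$. By Prop. B.3, this difference equals $m_N(h+1)-m_N(h)$ up to an error that tends to zero in probability. Hence $m_N(h+1)-m_N(h)\to\infty$, and the difference itself tends to infinity in probability.

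In the same way, $M_N\ge M_N(h+1)+\xi'$ with $\xi'\sim\text{Normal}(0,e^{-h-1})$. Therefore

$$W_{i^*}(h)\ge M_N-M_N(h)\to\infty\quad\text{in probability}.\tag{13}$$

*Step 2: no lineage is favored.* For each block $b$ at time $h$, let $\pi_b=\mathbb P(i^*\in b\mid\mathbf H)$, and put $\pi=\max_b\pi_b$. Since $W_i(h)$ is constant on each block, for every $R$ we have

$$\pi\le\mathbb P\big(\text{Normal}(0,e^{-h})>R\big)+\mathbb P\big(W_{i^*}(h)\le R\mid\mathbf H\big).$$

By Eqn. 13, $\pi\to0$ in probability.

*Step 3: the conditional variance vanishes.* Given $\mathbf H$, let $Y'$ be an independent copy of $Y_{1:N}$, and let $i^*_r$ maximize $rY+\sqrt{1-r^2}\,Y'$. The variance formula for Gaussian maxima ([6], Lemma 3.1) states that

$$\mathrm{Var}(M_N\mid\mathbf H)=\int_0^1\mathbb E\big[\exp(-\tau_{i^*i^*_r})\mid\mathbf H\big]\,dr.$$

By Gaussian hypercontractivity [15], a set of probability $\pi_b$ contains both $Y$ and $rY+\sqrt{1-r^2}\,Y'$ with probability at most $\pi_b^{2/(1+r)}$. Indices in different blocks have covariance at most $e^{-h}$. Thus

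$$\mathrm{Var}(M_N\mid\mathbf H)\le e^{-h}+\int_0^1\sum_b\pi_b^{2/(1+r)}dr\le e^{-h}+\int_0^1\pi^{(1-r)/(1+r)}dr.$$

Take expectations, let $N\to\infty$ using bounded convergence, and then let $h\to\infty$. This gives $\mathbb E\,\mathrm{Var}(M_N\mid\mathbf H)\to0$.

Given $\mathbf H$, the variable $-\min_iY_i$ has the same law as $M_N$. So $\frac12(M_N+\min_iY_i)$ has conditional mean zero and conditional variance at most $\mathrm{Var}(M_N\mid\mathbf H)$. This proves the first limit in Eqn. 4.

*Step 4: the width.* Let $n$ be the number of blocks at time $h$ among the first $N$ observations. The coalescent stays infinite, so $n\to\infty$ a.s. Choosing one $Y_i(h)$ from each block gives $n$ conditionally independent $\text{Normal}(0,1-e^{-h})$ variables. The $W_i(h)$ take only $n$ values. By the usual Gaussian tail bounds, with probability tending to one,

$$M_N(h)\ge\sqrt{(1-e^{-h})\log n},\qquad \max_{i\le N}W_i(h)\le2\sqrt{e^{-h}\log n}.$$

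Together with Eqn. 13, this gives $M_N(h)\le M_N\le(1+\beta)M_N(h)$ with probability tending to one, where $\beta=2(e^h-1)^{-1/2}$.

Since $M_N(h)\to\infty$, Prop. B.3 gives $M_N(h)/m_N(h)\to1$. So $M_N/m_N(h)\in[1-\beta,1+2\beta]$ with probability tending to one, and $m_N/m_N(h)$ eventually lies in the same interval. As $h$ is arbitrary, $M_N/m_N\to1$ in probability. The same holds for $-\min_iY_i$, which proves the second limit. □

*Proof of (b).* Condition on $\mathbf H$. Distinct leaves a.s. have distinct values, and the number $n$ of leaves observed tends to infinity. By Eqn. 5, for every $R$ the average of $Y_i$ over these leaves has variance at most

$$(1+2^{R/\eta})/n+e^{-R/2}.$$

Since $\mathrm{Cov}(Y_i^2,Y_j^2\mid\mathbf H)=2e^{-t_{ij}}$, the average of $Y_i^2$ has variance at most twice this bound. So the two averages converge in probability to $0$ and $1$. □

*Proof of (a).* Fix $\sigma$ and a tree of finite diameter. In the separated case there are finitely many leaves, and each terminal branch adds independent noise, so the leaf values form a nondegenerate Gaussian vector. In the ultrametric case, put $\tau=\sup_{i,j}\tau_{ij}$. Eqn. 6 gives

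$$X_i=\Theta+\sigma Y_i(\tau),\qquad \Theta\sim\text{Normal}(\mu,\sigma^2e^{-\tau}),\tag{14}$$

with $\Theta$ independent of the $Y_i(\tau)$, whose law does not involve $\mu$. In both cases, the conditional laws of $X_{1:\infty}$ for different $\mu$ have the same null sets. So a function of $(\mathbf H,X_{1:\infty})$ that equals $0$ a.s. when $\mu=0$ also equals $0$ with positive probability when $\mu=1$. □

*Proof of the equivalence.* Since $p_0$ is a function of $X_{1:\infty}$, part (a) gives necessity.

For sufficiency, take a subsequence along which the estimators in (b) or (c) converge a.s. when $(\mu,\sigma)=(0,1)$. They are equivariant under shifts and positive scalings, so the same subsequence works for every $(\mu,\sigma)$. Define $T(p)$ as their limit along this subsequence under i.i.d. sampling from $p$, if the limit exists and is a.s. constant, and as $(0,1)$ otherwise. This map is measurable, and conditioning on $p_0$ shows that $T(p_0)=(\mu,\sigma)$ a.s. □

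### B.4 Proof of Proposition 4.3

*Proof.* (a) Use Eqn. 14 for $i\le N$, with $\tau=\max_{i,j\le N}\tau_{ij}$, and reveal $\Theta$ and the $Y_i(\tau)$ to the estimator. Under the prior $\mu\sim\text{Normal}(0,R)$, the Bayes risk is $\mathbb E(R^{-1}+e^\tau/\sigma^2)^{-1}$. Let $R\to\infty$.

(b) Draw $(\tau_{ij})$ from $P$, and define $\tau'_{ij}$ by

$$\sigma'^2(1-e^{-\tau'_{ij}})=\sigma^2(1-e^{-\tau_{ij}}).$$

This transformation is increasing and fixes $0$, so it defines an exchangeable ultrametric prior $P'$. The new covariance is $\sigma'^2e^{-\tau'_{ij}}=(\sigma'^2-\sigma^2)+\sigma^2e^{-\tau_{ij}}$. Given the tree, the stated mixture is Gaussian with this covariance and mean $\mu'$. A map $T$ valid for both priors would have to return both $\sigma$ and $\sigma'$ a.s. under this one law.

(c) Take leaves $1,2,\dots$, and let each observation choose leaf $k$ independently with probability $2^{-k}$. Attach leaf $k$ to a single ancestral line at time $h_k$, so that distinct leaves $k$ and $l$ meet at time $\max(h_k,h_l)$. Divide the leaves into consecutive groups of sizes $n_1,n_2,\dots$. In group $j$, give one uniformly chosen leaf $h_k=j+1$ and give the others $h_k=1$, independently across groups.

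The diameter is infinite. The chosen leaves in groups $j\ne j'$ have correlation $e^{-1-\max(j,j')}$, so their averages recover $\mu$ when $\mathbf H$ is known.

Now hide $\mathbf H$, set $\sigma=1$, and condition on the trajectory along the ancestral line. The groups are then independent. An ordinary leaf has a nondegenerate Gaussian law $\alpha$, and the chosen leaf of group $j$ has a nondegenerate Gaussian law $\alpha_j$. The density of group $j$ with respect to $\alpha^{\otimes n_j}$ is

$$\frac1{n_j}\sum_{k=1}^{n_j}\frac{d\alpha_j}{d\alpha}(x_k),$$

which tends to $1$ in $L^1$ as $n_j\to\infty$ by the law of large numbers. Choose $n_j$ so that the total variation distance from $\alpha^{\otimes n_j}$, averaged over the trajectory, is at most $2^{-j}/4$. By translation, the same choice works for all $\mu$.

For every $\mu$, the law of the data is now within total variation distance $1/4$ of its law on the star tree with all $h_k=1$. By Eqn. 14, the star tree laws for $\mu=0$ and for a sufficiently small $\mu\ne0$ are within $1/4$ of each other. So the laws of the data at these two values are within distance $3/4$. They would be mutually singular if $\mu$ could be recovered from $p_0$. □
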